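# Recoding Aided by Context: A Hierarchy of Coding Tricks

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain, Ott, Sharma, and Stephan asked whether the coding tricks of inductive inference form a hierarchy, and how such a hierarchy would interact with the known hierarchies of learnability. We give such a hierarchy and determine its interaction with team and probabilistic learning completely. At level $k$, a class must be learned together with all primitive recursive recodings that combine $k$ of its members. Level 1 is the hyperrobust learning of Ott and Stephan. Let $d_k+1$ be the least size of a team that succeeds at level $k$. For **Bc**-learning, the sequences $(d_k)$ that occur are exactly the superadditive ones. The same holds for **Ex**-learning, except that $d_1=0$ forces all terms to vanish. In particular, for every $k$, some class is **Bc**-learnable at level $k$ but is not learnable by any finite team at level $k+1$. Superadditivity follows from a direct sum theorem: if one of two classes is closed under recoding, learning them together saves nothing over learning them separately.

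## 1 Introduction

A learner often does better on a task when it is given related tasks, or *contexts*, at the same time. Angluin, Gasarch, and Smith [1] and Kinber, Smith, Velauthapillai, and Wiehagen [12] proved that context can even turn an unlearnable class of computable functions into a learnable one. In their examples the context spells out a program for the target.

Case, Jain, Ott, Sharma, and Stephan [4] showed that such results survive the test of *robustness*, which was designed to exclude coding. They also observed that their own proofs had replaced one kind of coding by a subtler kind. They closed by asking whether there is a whole hierarchy of coding tricks, and whether it interacts with the hierarchies of learnability.

We answer both questions by giving context to the *recoding*, whose job is to destroy the trick. The rest of this section reviews the earlier tests for coding and describes the results.

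### 1.1 Robust and Hyperrobust Identification

A machine **Ex**-*learns* a computable function $f$ if, reading the values of $f$, it converges to one program for $f$. It **Bc**-*learns* $f$ if almost all of its conjectures are programs for $f$.

Following a proposal of Bārzdiņš, Fulk [8] called a class *robustly* learnable if its image under each general recursive operator is learnable. Bārzdiņš had conjectured that only learning by enumeration passes such a test. Fulk refuted this, and robust learning turned out to have a rich structure [5, 9, 10, 11]. For instance, a program stored in $f(0)$ is erased by a shift, but a program stored in the position of the first nonzero value survives every single operator [10].

Ott and Stephan [14] therefore introduced *hyperrobust* learning, in which one learner must handle the images under all primitive recursive operators at once. Theirs is the work closest to ours. They proved that hyperrobust **Ex**-learning is exactly learning by enumeration, whereas hyperrobust **Bc**-learning and hyperrobust **Ex**-learning by teams are more powerful. They also showed that selected context is far less useful in this setting. All of these tests recode one function at a time.

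### 1.2 Models of Recoding Aided by Context

Let $[S^k]$ consist of the functions obtained by applying a primitive recursive operator to $k$ members of $S$. The recoding thus sees one function and $k-1$ contexts, while the learner sees only the result. Let $d_k+1$ be the least size of a team [17] that learns $[S^k]$. By a theorem of Pitt [15], $d_k$ is also the odds against success of the best probabilistic learner. We call $(d_k)_{k\ge1}$ the *spectrum* of $S$.

In Section 3 we prove a direct sum theorem. If $S$ is closed under recoding and $T$ is arbitrary, then the odds against learning a task from $S$ and a task from $T$ together are exactly the sum of the separate odds. It follows that every spectrum satisfies $d_{k+l}\ge d_k+d_l$.

Section 4 contains the main result, Theorem 4.2. For **Bc** there is no other constraint on spectra, and for **Ex** the only other constraint is the one imposed by the theorem of Ott and Stephan. So for every $k$ there is a coding trick that survives all recodings of $k$ functions and fails when one more context is available. We obtain exact formulas for all inclusions between levels and team sizes, for each of the two criteria.

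In Section 5 we return to the model of [4, 12], in which $a$ out of $b$ given functions must be learned. For every $a\ge1$, some class outside **Bc** is robustly learnable in the sense of $a$ out of $a+1$ [4, Theorem 3.4]. We show that this holds hyperrobustly for $a=1$ and for no larger $a$. In Section 6 we show that hyperrobust **Bc**-learning is closed under union, and that no higher level is.

## 2 Preliminaries

We write $\omega$ for the natural numbers, $REC$ for the total computable functions, and $\varphi_0,\varphi_1,\dots$ for an acceptable numbering. The string $f(0)\dots f(n-1)$ is $f[n]$. We put $\mathcal F=\{\sigma0^\omega\mid\sigma\in\omega^*\}$. **Num** is the collection of subclasses of computably enumerable classes of total functions. Identification by enumeration gives $\mathbf{Num}\subseteq\mathbf{Ex}\subseteq\mathbf{Bc}$. Throughout, $\mathbf I$ stands for either **Ex** or **Bc**.

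A tuple $(f_1,\dots,f_k)$ is identified with the function $y\mapsto\langle f_1(y),\dots,f_k(y)\rangle$, using a standard primitive recursive tupling. Learning $S\times T$ therefore means learning two functions in parallel, as in [1].

An operator $\Theta$ is *primitive recursive* if $\Theta(f)(y)=G(y,f[h(y)])$ for primitive recursive $G$ and $h$. These operators can be listed effectively and are closed under composition and pairing. Let
$$[S]=\{\Theta(f)\mid f\in S,\ \Theta\text{ primitive recursive}\}.$$
Then $[[S]]=[S]$ and $[S]\times[T]\subseteq[S\times T]$. A class $S\subseteq REC$ is *closed* if $S=[S]\ne\emptyset$. Every closed class contains $\mathcal F$.

A *predictor* is a partial computable map $p$ from strings to numbers. It *predicts* $f$ if $p(f[n])\downarrow=f(n)$ for almost all $n$. We fix an acceptable numbering $p_0,p_1,\dots$ of the predictors.

**Fact 2.1 (Freivalds and Wiehagen [7])** *If a machine converges on each $f\in S$ to an upper bound on some program for $f$, then $S\in\mathbf{Ex}$.*

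**Fact 2.2 (Podnieks [16])** *$S\in\mathbf{Bc}$ iff one predictor predicts all members of $S$. Both translations are effective.*

**Fact 2.3 (Pitt [15])** *If $S$ is $\mathbf I$-learnable with probability at least $p$, where $p>1/(n+1)$, then $S$ is a union of $n$ classes in $\mathbf I$. Every such union is $\mathbf I$-learnable with probability at least $1/n$.*

**Fact 2.4 (Ott and Stephan [14])** *$[S]\in\mathbf{Ex}$ iff $S\in\mathbf{Num}$.*

We also use two standard observations.

*Selection.* If $A_0,A_1,\dots$ are uniformly $\Sigma^0_2$ classes, then one machine converges on each $g\in\bigcup_iA_i$ to some $i$ with $g\in A_i$. It keeps the least pair of an index and an existential witness that has not been refuted. We say that it *selects* $i$. A selected value can be passed to a further selection or to a learner, which is restarted whenever the value changes.

*Compactness.* Let $P$ be a $\Pi^0_1$ subclass of Cantor space, and let $\Phi$ be a total computable map from Cantor space to $\omega^\omega$. Then the values of $\Phi$ are computably bounded, and the strings with no extension in $\Phi(P)$ are computably enumerable. In particular, $\Phi(P)$ is a $\Pi^0_1$ class. All of this is uniform in $P$ and $\Phi$.

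## 3 Learning Several Tasks at Once

We first fix a measure of difficulty.

**Definition 3.1** For nonempty $S\subseteq REC$, the *dimension* $\dim_{\mathbf I}S$ is the least $d$ such that $S$ is a union of $d+1$ classes in $\mathbf I$. It is $\infty$ if there is no such $d$.

By Fact 2.3, the best probability of success on a class of finite dimension $d$ is $1/(d+1)$.

**Theorem 3.2** *If $S$ is closed and $\emptyset\ne T\subseteq REC$, then*
$$\dim_{\mathbf I}(S\times T)=\dim_{\mathbf I}S+\dim_{\mathbf I}T.$$

The statement is in the spirit of the nonspeedup theorem for bounded queries [3]. Its proof needs two lemmata, the first of which is a form of the usual counting argument for teams (compare [15]).

A *grading of height $d$* for $S$ is a map $r:\omega^\omega\to\{0,\dots,d\}$ such that, for each $j$, the class $\{f\mid r(f)\ge j\}$ is $\Sigma^0_2$ and $\{f\in S\mid r(f)=j\}\in\mathbf I$.

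**Lemma 3.3** *$\dim_{\mathbf I}S\le d$ iff $S$ has a grading of height $d$.*

**Proof.** A grading splits $S$ into $d+1$ learnable classes. For the converse, take $d+1$ machines (for **Ex**) or predictors (for **Bc**) that together cover $S$. Call a machine *stable* on $f$ if it converges on $f$. Call a predictor $p$ stable on $f$ if $p(f[n])\downarrow\ne f(n)$ for only finitely many $n$. Both conditions are $\Sigma^0_2$, and success implies stability.

Let $r(f)$ be the number of stable members minus one, or $0$ if there are none. Given $f\in S$ with $r(f)=j$, select a set of $j+1$ stable members. It contains all the stable members, and hence a successful one.

For **Ex**, the maximum of their limits bounds a program for $f$, and Fact 2.1 applies. For **Bc**, run the selected predictors in parallel and take the first answer. Almost always some answer arrives and no wrong answer does. □

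For a closed class, every grading already assigns a high grade to some trivial function.

**Lemma 3.4** *If $r$ is a grading for a closed class $S$, then $r(u)\ge\dim_{\mathbf I}S$ for some $u\in\mathcal F$.*

**Proof.** Let $j=\max\{r(u)\mid u\in\mathcal F\}$. The condition $r(g)\le j$ is $\Pi^0_2$. By the usual normal form, there is a primitive recursive predicate $U$ such that
$$r(g)\le j\iff U(g[n])\text{ for infinitely many }n.$$
Define
$$\Theta(f)=(f(0)+1)\,0^{t_0}\,(f(1)+1)\,0^{t_1}\cdots,$$
where $t_i$ is least such that $U$ holds of the string ending with $0^{t_i}$. Each $t_i$ exists because $r\le j$ on $\mathcal F$.

The output can be produced one symbol at a time, testing $U$ after each symbol. So $\Theta(f)(y)$ is primitive recursive in $f[y+1]$. For $f\in S$ we therefore have $\Theta(f)\in S$ and $r(\Theta(f))\le j$.

It follows that $j+1$ learners cover $\Theta(S)$. A program for $\Theta(f)$ can be translated effectively into one for $f$, so $\dim_{\mathbf I}S\le j$. □

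**Proof of Theorem 3.2.** For the inequality $\le$, assume both dimensions are finite and take gradings $r,r'$ of least height for $S,T$. For each $j\le\dim_{\mathbf I}S+\dim_{\mathbf I}T$, the $j$-th learner, on input $(f,g)$, selects $i,i'$ with
$$i+i'=j,\qquad r(f)\ge i,\qquad r'(g)\ge i'.$$
It then runs the learners for grades $i$ and $i'$ on $f$ and $g$. It succeeds whenever $r(f)+r'(g)=j$.

For the inequality $\ge$, let $r$ be a grading of height $d$ for $S\times T$, and put $c=\dim_{\mathbf I}S$. Each $g\in T$ is computable, so $f\mapsto r(f,g)$ is a grading for $S$. By Lemma 3.4 there is $u\in\mathcal F$ with $r(u,g)\ge c$. In particular, $c\le d$.

Now form a team for $T$ with one member for each $j=c,\dots,d$. On input $g$, all members use the same procedure to select $u\in\mathcal F$ with $r(u,g)\ge c$. Member $j$ runs the learner for grade $j$ on $(u,g)$ and projects its conjectures to the second component. Member $r(u,g)$ succeeds. Hence $\dim_{\mathbf I}T\le d-c$. □

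Without closure the theorem fails by a coding trick. Let $V\notin\mathbf{Bc}$ be a union of two **Ex**-classes [2]. Choose $f_n=c_nv_n$ inductively, where the first value $c_n$ codes a list of programs for $f_0,\dots,f_{n-1}$, and $v_n\in V$ makes the $n$-th machine fail to **Bc**-learn $f_n$. Let $S=\{f_n\mid n\in\omega\}$. In any tuple from $S$, only the function with the longest list needs to be learned. So $\dim_{\mathbf I}S^k=1$ for every $k$.

Theorem 3.2 extends Bārzdiņš' conjecture to probabilistic learners, for classes in which tasks can be combined.

**Corollary 3.5** *Let $S$ be closed, with $S\times S\subseteq S$. If $S$ is $\mathbf{Ex}$-learnable with some fixed positive probability, then $S\in\mathbf{Num}$. If $S$ is $\mathbf{Bc}$-learnable with some fixed positive probability, then $S\in\mathbf{Bc}$.*

**Proof.** The dimension $d$ is finite by Fact 2.3, and $2d\le d$ by Theorem 3.2. So $d=0$. For **Ex**, apply Fact 2.4. □

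## 4 Recoding With Context

**Definition 4.1** The $\mathbf I$-*spectrum* of a nonempty class $S\subseteq REC$ is the sequence $(\dim_{\mathbf I}[S^k])_{k\ge1}$. For $k,m\ge1$, the collection $\mathbf{Hyp}^m_k\mathbf I$ consists of the classes $S$ such that $[S^k]$ is a union of $m$ classes in $\mathbf I$. We omit $m$ when it is $1$.

Thus $\mathbf{Hyp}_1\mathbf I$ is hyperrobust learning. A sequence in $\omega\cup\{\infty\}$ is *superadditive* if $d_{k+l}\ge d_k+d_l$ for all $k,l\ge1$. Such a sequence is nondecreasing. It need not be computable.

**Theorem 4.2** *Let $(d_k)_{k\ge1}$ be a sequence in $\omega\cup\{\infty\}$.*

*(a) It is the $\mathbf{Bc}$-spectrum of some class iff it is superadditive.*

*(b) It is the $\mathbf{Ex}$-spectrum of some class iff it is superadditive and either $d_1\ge1$ or all its terms are $0$.*

Before the proof, we draw the consequences for the hierarchy.

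**Corollary 4.3** *For all $k,l,m,n\ge1$,*
$$\begin{aligned}
\mathbf{Hyp}^m_k\mathbf{Bc}\subseteq\mathbf{Hyp}^n_l\mathbf{Bc}&\iff m\le n\lfloor k/l\rfloor,\\
\mathbf{Hyp}^m_k\mathbf{Ex}\subseteq\mathbf{Hyp}^n_l\mathbf{Ex}&\iff m\le k+\lfloor k/l\rfloor\max\{n-l,0\}.
\end{aligned}$$
*In particular, $\mathbf{Hyp}_1\mathbf{Bc}\supsetneq\mathbf{Hyp}_2\mathbf{Bc}\supsetneq\cdots$, and $\mathbf{Hyp}^m_k\mathbf{Ex}=\mathbf{Num}$ iff $m\le k$. Moreover, for every $k$ there is $S\in\mathbf{Hyp}_k\mathbf{Bc}$ such that no finite team $\mathbf{Bc}$-learns $[S^{k+1}]$.*

**Proof.** An inclusion fails iff some spectrum has $d_l\ge n$ and $d_k<m$. By Theorem 4.2 there is a pointwise least spectrum with $d_l\ge n$. For **Bc** it is $d_j=n\lfloor j/l\rfloor$. For **Ex**, where $d_1\ge1$ is forced, it is $d_j=j+\lfloor j/l\rfloor\max\{n-l,0\}$. For the last claim, use the sequence that is $0$ up to $k$ and $\infty$ afterwards. □

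To realize a spectrum, we split hard functions into $k$ shares whose sum modulo 2 is the original function. The difficulty is that the shares must be computable, and yet fewer than $k$ of them must not let any recoding expose the hardness. We solve this with a thin $\Pi^0_1$ class for **Bc**, and with random-looking pads for **Ex**.

### 4.1 Probes and Shares

The first lemma is the thin class construction of Martin and Pour-El [13], over growing alphabets. Let $\Omega=\prod_{y\in\omega}\{0,1\}^y$. For $h\in\Omega$ and $c<y$, write $h(y)_c$ for bit $c$ of $h(y)$.

**Lemma 4.4** *There is a partial computable $\psi$, with $\psi(y)\in\{0,1\}^y$ where defined and with coinfinite domain, such that $H=\{h\in\Omega\mid\psi\subseteq h\}$ has the following property. For every total computable $\Phi:\Omega\to\omega^\omega$, no computable function is an accumulation point of $\Phi(H)$.*

**Proof.** Let $W_j=\bigcup_sW_{j,s}$ list the effectively open subsets of $\Omega$, with increasing clopen approximations. Write $\mathrm{Cyl}(\alpha)$ for the set of extensions of a finite assignment $\alpha$. Start with $\psi_0=\emptyset$.

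At stage $s$, let $L_j$ consist of the first $j$ positions outside $\mathrm{dom}\,\psi_s$. Find the least $j\le s$ for which there is an assignment $\alpha$ on $L_j$ such that $\mathrm{Cyl}(\psi_s\cup\alpha)$ meets $W_{j,s}$ but is not contained in it. Choose a finite assignment $\beta$ on other positions with $\mathrm{Cyl}(\psi_s\cup\alpha\cup\beta)\subseteq W_{j,s}$, and put $\psi_{s+1}=\psi_s\cup\beta$. If there is no such $j$, put $\psi_{s+1}=\psi_s$.

An action for $j$ does not change $L_i$ for $i\le j$. So once all $i<j$ have stopped acting, $L_j$ is fixed, and $j$ acts at most once for each $\alpha$. By induction every $j$ acts finitely often. Hence $\psi=\bigcup_s\psi_s$ has coinfinite domain.

For each assignment $\alpha$ on the final $L_j$, the set $H\cap\mathrm{Cyl}(\alpha)$ is contained in $W_j$ or disjoint from it, since otherwise $j$ would act again. Thus $H\cap W_j$ is compact.

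Given $\Phi$ and a computable $g$, choose $j$ with $W_j=\{h\mid\Phi(h)\ne g\}$. Then $\Phi(H)-\{g\}=\Phi(H\cap W_j)$ is compact, which proves the claim. □

Fix $\psi$, its approximations $\psi_s$, and $H$. Call the positions outside $\mathrm{dom}\,\psi$ *free*.

*Probe $e$* is the diagonalization against $p_e$ familiar from the non-union theorem [2], restricted to positions that look free. It starts with the empty string. At stage $s\ge1$, with current string $\sigma$, it looks for the least $y$ such that
$$|\sigma|\le y<s,\qquad y\notin\mathrm{dom}\,\psi_s,\qquad p_e(\sigma0^{y-|\sigma|})\downarrow=0\text{ within }s\text{ steps}.$$
If there is one, the probe *acts*: it replaces $\sigma$ by $\sigma0^{y-|\sigma|}10^{s-y-1}$, a string of length $s$.

Let $z_e$ be the union of these strings. Either $z_e$ is total, or the probe *hangs* at a final string $\sigma_e$. Hanging is a $\Sigma^0_2$ property of $e$. Let $\mathcal Z$ be the class of all total $z_e$.

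If $z_e$ is total, put $Z_e=\{z_e\}$. Otherwise, let $Z_e$ consist of $\sigma_e0^\omega$ and all $\sigma_e0^{y-|\sigma_e|}10^\omega$ with $y\ge|\sigma_e|$ free. In this case $Z_e\subseteq\mathcal F$.

**Lemma 4.5**

*(a) The classes $Z_e$ are uniformly $\Pi^0_1$.*

*(b) If $p_e$ predicts all of $\mathcal F$, then $z_e$ is total and $p_e$ does not predict $z_e$.*

*(c) $\dim_{\mathbf I}[\mathcal Z^m]\ge m$ for all $m\ge1$.*

**Proof.** (a) For each $s$, let $\sigma$ be the string after stage $s$. Demand of $\zeta\in\{0,1\}^\omega$ that it extend $\sigma$, and that on the interval $[|\sigma|,s)$ it have at most one $1$ and no $1$ in $\mathrm{dom}\,\psi_s$. If the probe acts after stage $s$, its new string meets this demand. So the demands together define $Z_e$.

(b) If the probe hung, $p_e$ would predict $0$ at almost every position of $\sigma_e0^\omega$. These positions include free ones, so the probe would act again. Each action creates a new error of $p_e$ on $z_e$.

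(c) The class $[\mathcal Z]$ contains $\mathcal F\cup\mathcal Z$, so it is not in **Bc** by (b). Now apply Theorem 3.2 to $[\mathcal Z]^m\subseteq[\mathcal Z^m]$. □

A *bundle* is a tuple $B=(k;e_1,\dots,e_m)$ with $k,m\ge1$. It has *arity* $k$, *width* $m$, and probes $e_1,\dots,e_m$. It *hangs* if one of its probes hangs, and is *total* otherwise. Its *tracks* are the triples $(B,i,l)$ with $1\le i<k$ and $1\le l\le m$. We number the tracks of all bundles effectively and identify them with their numbers. Different bundles have different tracks.

A *configuration* $x=(\zeta,\xi)$ assigns a binary sequence $\zeta_e$ to each probe and a binary sequence $\xi_c$ to each track. The configurations form a copy of Cantor space. With $\oplus$ denoting pointwise addition modulo 2, the *shares* of $B$ in $x$ are
$$\begin{aligned}
X_{B,i}(x)&=(\xi_{B,i,l})_{1\le l\le m}\qquad\text{for }i<k,\\
X_{B,k}(x)&=\Big(\zeta_{e_l}\oplus\bigoplus_{i<k}\xi_{B,i,l}\Big)_{1\le l\le m}.
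\end{aligned}\tag{1}$$

A *pad system* consists of uniformly partial computable binary functions $w_c$ and a nonempty $\Pi^0_1$ class $R$ of assignments $\xi$, such that

- $w_c\subseteq\xi_c$ for all $\xi\in R$ and all $c$;
- $w_c$ is total whenever the bundle of $c$ is total.

Given a pad system, let $P=(\prod_eZ_e)\times R$. This is a nonempty $\Pi^0_1$ class. The shares of a total bundle are the same for all $x\in P$, and programs for them can be computed from the bundle.

Now fix a sequence $(d_k)$, not identically zero, that satisfies the condition of Theorem 4.2 for $\mathbf I$. Define
$$S=\{\text{all shares of total bundles whose arity }k\text{ and width }m\text{ satisfy }m\le d_k\}.\tag{2}$$
The pad system will be chosen later, depending on $\mathbf I$.

**Lemma 4.6** *For every pad system and every $k$, $\dim_{\mathbf I}[S^k]\ge d_k$.*

**Proof.** Let $m$ be finite with $1\le m\le d_k$. Adding the $k$ shares of a total bundle $(k;e_1,\dots,e_m)$ componentwise gives $(z_{e_1},\dots,z_{e_m})$. So $[\mathcal Z^m]\subseteq[S^k]$, and Lemma 4.5(c) applies. □

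For the upper bound, fix $n$ with $d_n<\infty$. A *description* $\delta$ consists of a primitive recursive operator $\Theta$ and a list $(B_1,i_1),\dots,(B_n,i_n)$ of names of shares. We require that every listed bundle of arity $k\le n$ have width at most $d_k$. This involves only $d_1,\dots,d_n$, so the descriptions can be listed effectively. Put
$$\Phi_\delta(x)=\Theta(X_{B_1,i_1}(x),\dots,X_{B_n,i_n}(x)).$$
Every member of $[S^n]$ lies in some $\Phi_\delta(P)$.

A bundle occurring in $\delta$ is *complete* if all its shares are listed, and *incomplete* otherwise. The *alarms* of $\delta$ are the following $\Sigma^0_2$ statements:

- "probe $e$ hangs", for each probe $e$ of a complete bundle;
- if $\mathbf I=\mathbf{Ex}$, also "$B$ hangs", for each incomplete bundle $B$.

**Lemma 4.7** *Suppose that one procedure, given any $\delta$ and the set of its true alarms, $\mathbf I$-learns every computable $g\in\Phi_\delta(P)$. Then $\dim_{\mathbf I}[S^n]\le d_n$.*

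**Proof.** Let $\delta$ have complete bundles of arities $k_1,\dots,k_t$, and $v$ incomplete bundles. Then $k_1+\dots+k_t+v\le n$. There are at most $d_{k_1}+\dots+d_{k_t}+vd_1$ alarms, where for **Ex** we use $d_1\ge1$. By superadditivity this number is at most $d_n$.

For $j=0,\dots,d_n$, the $j$-th learner selects a description $\delta$ with $g\in\Phi_\delta(P)$, together with $j$ true alarms of $\delta$. It passes both to the procedure.

Given $g\in[S^n]$, let $j$ be the largest number of true alarms of any $\delta$ with $g\in\Phi_\delta(P)$. The alarms selected by the $j$-th learner are then all the true alarms of its description. So this learner succeeds. □

### 4.2 Thin Pads

**Lemma 4.8** *For $\mathbf I=\mathbf{Bc}$, there is a pad system for which the hypothesis of Lemma 4.7 holds for every $n$ with $d_n<\infty$.*

**Proof.** Let $c=(B,i,l)$ be a track, and let $e=e_l$ be the corresponding probe of $B$. When probe $e$ defines position $y$ at stage $s$, put
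$$w_c(y)=\begin{cases}\psi_s(y)_c&\text{if }y>c\text{ and }y\in\mathrm{dom}\,\psi_s,\\0&\text{otherwise.}\end{cases}$$
Let $R$ consist of all $\xi$ such that, for each $c$, we have $w_c\subseteq\xi_c$ and, if the corresponding probe $e$ hangs,
$$\xi_c(y)=\psi(y)_c\quad\text{for all }y\in\mathrm{dom}\,\psi\text{ with }y\ge|\sigma_e|\text{ and }y>c.\tag{3}$$

Clearly $R$ is nonempty. To see that it is $\Pi^0_1$, let $\sigma$ be the string of probe $e$ after stage $s$. Demand the equation in (3) for all $y\in\mathrm{dom}\,\psi_s$ with $|\sigma|\le y<s$ and $y>c$. If the probe acts later, $w_c$ meets this demand. If it hangs, the demands from its last action onwards amount to (3). So we have a pad system.

Now let $\delta$, its true alarms, and a computable $g\in\Phi_\delta(P)$ be given. Let $E$ be the set of hanging probes of complete bundles, which is known from the alarms. The learner selects functions $u_e\in\mathcal F$, for $e\in E$, such that $g\in\Phi_\delta(P')$, where
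$$P'=\{x\in P\mid\zeta_e=u_e\text{ for all }e\in E\}.$$
Such functions exist because $Z_e\subseteq\mathcal F$ for $e\in E$.

*Claim: $\Phi_\delta(P')$ is contained in finitely many total computable images of $H$.*

Choose $a$ larger than all tracks of bundles in $\delta$, and larger than $|\sigma_e|$ for all hanging probes of these bundles. Given $x\in P'$, we define $h\in\Omega$. For each track $c=(B,i,l)$ of a bundle in $\delta$ such that $e_l$ hangs, and each $y\ge a$, put
$$h(y)_c=\xi_c(y),$$
with one exception. If $B$ is incomplete, its last share is listed, and $i$ is its least unlisted share, put
$$h(y)_c=\xi_c(y)\oplus\zeta_{e_l}(y).$$
For a hanging probe, $\zeta_{e_l}(y)=0$ at all non-free $y\ge a$. Together with (3), this shows that the bits just specified agree with $\psi$. We may therefore fill in the remaining bits so that $h\in H$.

From position $a$ on, component $l$ of a listed share of $B$ is determined as follows.

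- If $z_{e_l}$ is total, the component is a computable function that does not depend on $x$.
- If $e_l$ hangs and $B$ is complete, it is given by (1), with the bits of $h$ in place of $\xi$ and with $u_{e_l}$ in place of $\zeta_{e_l}$.
- If $e_l$ hangs and $B$ is incomplete, it is given by (1), with the bits of $h$ in place of $\xi$ and with $0^\omega$ in place of $\zeta_{e_l}$.

The third case holds because either the last share is unlisted, or $\zeta_{e_l}$ has been absorbed into an unlisted share.

These rules define a total computable map of $h$ that does not depend on $x$. Below $a$, the listed shares have only finitely many possible values. Composing with $\Theta$ proves the claim.

By the claim and Lemma 4.4, $g$ is isolated in $\Phi_\delta(P')$. The learner needs only an index for this class. To predict $g(t)$, it takes the finitely many values $v$ allowed by the computable bound on $\Phi_\delta$. It waits until all but one of the strings $g[t]v$ are seen to have no extension in $\Phi_\delta(P')$, and outputs the remaining value. This gives $g(t)$ for almost all $t$, and Fact 2.2 applies. □

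### 4.3 Random Pads

An **Ex**-learner needs more than isolation. We shall arrange that $g$ is an atom of a computable measure from a known list. The pads are chosen by the method of conditional expectations, so that their undefined parts are random in the sense of Kurtz.

Call the pairs $(c,y)$ *variables*, and let $\lambda$ be the fair-coin measure on assignments $\xi$.

**Lemma 4.9** *Let $D$ be a computably enumerable set of variables. There are a partial computable binary function $w$ with domain $D$ and a nonempty $\Pi^0_1$ class $R$ of total extensions of $w$ with the following property. Let $Y$ be a computable set of variables disjoint from $D$, and let $N$ be a $\Pi^0_1$ class that depends only on the variables in $Y$. If $N\cap R\ne\emptyset$, then $\lambda(N)>0$.*

**Proof.** List all partial computable sequences $(C_{j,t})_{t\in\omega}$ of clopen sets, each set being given by a Boolean formula. We build $w$ and a forbidden set $V$, both initially empty. At any time, let $\rho$ be the conditional probability of the current clopen set $V$, given the finitely many values of $w$ assigned so far. We dovetail two kinds of steps.

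1. When a variable enters $D$, give it a value that does not increase $\rho$. This is possible because $\rho$ is the average of the two resulting probabilities, and both are computable rationals.
2. Suppose $j$ has not yet acted, and some $C_{j,t}$ has been computed that has measure at most $2^{-j-2}$ and mentions no variable assigned so far. Then $j$ acts by adding $C_{j,t}$ to $V$. This increases $\rho$ by at most $2^{-j-2}$.

So $\rho\le1/2$ at all times. By compactness, the $\Pi^0_1$ class $R$ of total extensions of $w$ outside $V$ is nonempty.

Suppose $N$ is as in the statement and $\lambda(N)=0$. Then $N$ is the intersection of a computable decreasing sequence $(C_{j,t})_t$ whose formulas mention only variables in $Y$. These variables are never assigned, and the measures tend to $0$. So $j$ acts, and $N\cap R=\emptyset$. □

**Lemma 4.10** *For $\mathbf I=\mathbf{Ex}$, there is a pad system for which the hypothesis of Lemma 4.7 holds for every $n$ with $d_n<\infty$.*

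**Proof.** Let $D$ consist of the variables $(c,y)$ such that all probes of the bundle of $c$ define position $y$. Apply Lemma 4.9 and put $w_c(y)=w(c,y)$. This gives a pad system.

Let $\delta$, its true alarms, and a computable $g\in\Phi_\delta(P)$ be given. The alarms tell which bundles of $\delta$ are total, and which probes of complete bundles are total. Let $G$ be the tuple consisting of $0^\omega$, all shares of those total bundles, and all those total $z_e$. The learner can compute a program for $G$.

*Claim: for some primitive recursive $\Psi$, a uniformly random $\eta\in\{0,1\}^\omega$ satisfies $\Psi(G,\eta)=g$ with positive probability.*

Fix $x=(\zeta,\xi)\in P$ with $\Phi_\delta(x)=g$. Choose $a$ larger than $|\sigma_e|$ for all hanging probes of bundles in $\delta$. Let $Y$ consist of the variables $(c,y)$ such that $y\ge a$ and $c$ is a track of a hanging bundle in $\delta$. Then $Y$ is computable and disjoint from $D$.

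Let $N$ be the set of assignments whose values on $Y$, when substituted into $x$, leave the value of $\Phi_\delta$ equal to $g$. Apart from $Y$, the map $\Phi_\delta$ depends only on finitely many $\zeta_e$, finitely many tracks of total bundles, and finitely many further bits. All of these are computable, as is $g$. Hence $N$ is a $\Pi^0_1$ class. It depends only on $Y$ and contains $\xi\in R$, so $\lambda(N)>0$.

Now substitute independent fair bits for the variables in $Y$. By (1), any proper subset of the shares of a hanging bundle is then uniformly distributed from position $a$ on, whatever $\zeta$ is. Different bundles are independent, because they have different tracks. So the joint distribution of the listed shares can be generated as follows.

- Values below $a$ are read from a finite table.
- Shares of total bundles are read from $G$.
- Each distinct listed share of an incomplete hanging bundle is filled with fresh random bits.
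- Shares of a complete hanging bundle are computed by (1) from fresh random bits and the sequences $\zeta_{e_l}$. Each of these sequences is a component of $G$ or a member of $\mathcal F$.

This is a primitive recursive operator in $(G,\eta)$. Composing it with $\Theta$ proves the claim.

It remains to enumerate the atoms, which we do by the classical majority argument (compare [6]). For a primitive recursive $\Psi$, let $\mu$ be the distribution of $\Psi(G,\eta)$. Each finite part of the output depends on a known finite part of $\eta$. So the distribution of each initial segment has finite support and can be computed exactly.

For a string $\sigma$, let $\gamma_{\Psi,\sigma}$ extend $\sigma$ by repeatedly appending the least value that maximizes the $\mu$-probability of the resulting string. The functions $\gamma_{\Psi,\sigma}$ are total and can be listed effectively from a program for $G$.

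If $\mu(\{g\})>0$, then for large $t$ the string $g[t]$ has probability less than $2\mu(\{g\})$. From there on, the next value of $g$ always has a strict majority, so $\gamma_{\Psi,g[t]}=g$. By the claim, $g$ occurs in the list, and identification by enumeration learns it. □

**Proof of Theorem 4.2.** Since $[S^k]\times[S^l]\subseteq[S^{k+l}]$, Theorem 3.2 shows that every spectrum is superadditive. If $\dim_{\mathbf{Ex}}[S]=0$, then $S\in\mathbf{Num}$ by Fact 2.4, and so $[S^k]\in\mathbf{Num}$ for all $k$. The conditions are therefore necessary.

The zero sequence is the spectrum of $\{0^\omega\}$. For any other sequence satisfying the conditions, take the class (2), with the pads of Lemma 4.8 for **Bc** and those of Lemma 4.10 for **Ex**. Lemmata 4.6 and 4.7 give $\dim_{\mathbf I}[S^n]=d_n$ for every $n$. □

## 5 Learning Some of Several Tasks

A class $S$ is in $(a,b)\mathbf{Ex}$ if one machine, given any $b$ distinct members of $S$ in parallel, **Ex**-learns at least $a$ of them [4, 12]. On closed classes this ability can be simulated by a random choice, with no context at all. The next theorem shows that the resulting bound is attained.

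**Theorem 5.1** *Let $1\le a\le b$ and $m=\lfloor b/a\rfloor-1$. Every closed class $S\in(a,b)\mathbf{Ex}$ has $\dim_{\mathbf{Ex}}S\le m$. Some closed class $S\in(a,b)\mathbf{Ex}$ has $\dim_{\mathbf{Bc}}S=m$.*

**Proof.** Given $f\in S$, prefix it with each of the values $0,\dots,b-1$. Run the parallel learner on these $b$ members of $S$, and follow one of its outputs chosen at random. This learns $f$ with probability at least $a/b>1/(m+2)$. Fact 2.3 gives the upper bound.

For the example we may assume $m\ge1$. Let $e*j$ be an index, computed from $e$ and $j$, of the following predictor: on input $\sigma$, wait until $z_e(|\sigma|)$ is defined, and then run $p_j(\sigma)$. If probe $e$ hangs, then so does probe $e*j$. If $z_e$ is total, then $p_{e*j}=p_j$.

For $m$-tuples of probes, write $\bar e\sqsubseteq\bar e'$ if $\bar e'$ is obtained from $\bar e$ by zero or more steps of the form
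$$(e_1,\dots,e_m)\mapsto(e_1*j_1,\dots,e_m*j_m).$$
This relation is computably enumerable. The number $\nu(\bar e)$ of hanging entries is nondecreasing along it. Write $z_{\bar e}=(z_{e_1},\dots,z_{e_m})$.

We choose a chain $\bar e_0\sqsubseteq\bar e_1\sqsubseteq\cdots$ of tuples of total probes, starting from any such tuple. Given $\bar e_n=(e_1,\dots,e_m)$, let $T_l$ be the class of all total $z_{e_l*j}$ with $j\in\omega$. Every predictor has an index of the form $e_l*j$, so $[T_l]\notin\mathbf{Bc}$ by Lemma 4.5(b).

By Theorem 3.2, the $n$-th team of $m$ machines fails to **Bc**-learn some member of $[T_1]\times\dots\times[T_m]$. This member lies in $[\{z_{\bar e}\}]$ for a tuple $\bar e\sqsupseteq\bar e_n$ of total probes, which we take as $\bar e_{n+1}$. The closed class
$$S=[\{z_{\bar e_n}\mid n\in\omega\}]$$
then has $\dim_{\mathbf{Bc}}S\ge m$.

It remains to show $S\in(a,b)\mathbf{Ex}$. Given $b$ members of $S$, the learner selects an ordering $g_1,\dots,g_b$ of them, primitive recursive operators $\Theta_i$, and tuples $\bar c_1\sqsubseteq\dots\sqsubseteq\bar c_b$ such that
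$$g_i\in\Theta_i(Z_{c_{i,1}}\times\dots\times Z_{c_{i,m}})\qquad\text{for all }i.$$
This condition is $\Sigma^0_2$. It can be met because $S$ is generated by a chain.

The value $\nu(\bar c_i)$ suffices to **Ex**-learn $g_i$. The learner selects that many hanging entries of $\bar c_i$ and uses the total $z_e$ for the other entries. It then identifies $g_i$ by enumeration, letting the hanging entries range over $\mathcal F$.

For $0\le j\le m$ and $1\le t\le a$, the learner treats $g_{ja+t}$ on the assumption that $\nu(\bar c_{ja+t})=j$. These indices are at most $a(m+1)\le b$. For each $t$, the map $j\mapsto\nu(\bar c_{ja+t})$ is a nondecreasing map from $\{0,\dots,m\}$ to itself, so it has a fixed point. Hence at least $a$ of the assumptions are correct, and at least $a$ functions are learned. □

Together with Fact 2.4, this gives a sharp threshold.

**Corollary 5.2** *If $2a>b$, every closed class in $(a,b)\mathbf{Ex}$ is in $\mathbf{Num}$. If $2a\le b$, some closed class in $(a,b)\mathbf{Ex}$ is not in $\mathbf{Bc}$.*

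## 6 Closure Under Union

Ordinary **Bc**-learning is not closed under union [2]. This failure disappears at the first level of the hierarchy and returns at the second.

**Theorem 6.1** *$\mathbf{Hyp}_k\mathbf{Bc}$ is closed under union iff $k=1$.*

**Proof.** For $k=1$ we have $[S\cup T]=[S]\cup[T]$. So it suffices to show that $S\cup T\in\mathbf{Bc}$ for closed classes $S,T\in\mathbf{Bc}$. Let $M$ be a **Bc**-learner for $S$, and let $q$ be a predictor for $T$. Using a pairing with $\langle n,s\rangle\ge n$, record the errors of $q$ by
$$\Lambda(g)(\langle n,s\rangle)=\begin{cases}g(n)+1&\text{if }q(g[n])\text{ halts in exactly }s\text{ steps with a value other than }g(n),\\0&\text{otherwise.}\end{cases}$$
The operator $\Lambda$ is primitive recursive, and $\Lambda(g)[n]$ can be computed from $g[n]$. If $g\in S$, then $\Lambda(g)\in S$ by closure. If $g\in T$, then $\Lambda(g)\in\mathcal F\subseteq S$. So $M$ learns $\Lambda(g)$ in both cases.

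Define $q'(g[n])$ as follows. Run $q(g[n])$. If it halts in exactly $s$ steps, compute $v=\varphi_{M(\Lambda(g)[n])}(\langle n,s\rangle)$. Output $v-1$ if $v>0$, and the answer of $q$ otherwise.

For each $g\in S\cup T$ and almost all $n$, the value $q'(g[n])$ is correct if $q(g[n])$ halts, and undefined otherwise. Thus $q'$ predicts all of $T$ and gives only finitely many wrong answers on each member of $S$. By symmetry, some $p'$ predicts all of $S$ and gives only finitely many wrong answers on each member of $T$. Running $p'$ and $q'$ in parallel predicts all of $S\cup T$.

For $k\ge2$, use the pads of Lemma 4.8. For $i=1,2$, let $S_i$ consist of the $i$-th shares of the total bundles of arity 2 and width 1. A description that lists only $i$-th shares of bundles of this arity and width has no complete bundle, and hence no alarms. Selecting such a description and running the procedure of Lemma 4.8 shows that $[S_i^k]\in\mathbf{Bc}$. But $[(S_1\cup S_2)^k]$ contains $[\mathcal Z]$, which is not in **Bc**. □

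## 7 Conclusion

We measured a coding trick by the number of tasks that a recoding must combine in order to destroy it. This gives a strict infinite hierarchy that begins with hyperrobust learning. Its interaction with team and probabilistic learning is described exactly by superadditivity, together with the theorem of Ott and Stephan in the case of **Ex**.

The results also locate the benefit of context. On classes closed under recoding, learning all of several tasks together is exactly as hard as learning them separately. If only some of the tasks have to be learned, context can still help, by turning a probability of success into a guaranteed fraction of successes.

Two questions remain open. We characterized the **Ex**- and **Bc**-spectra separately, and do not know which pairs of spectra can belong to the same class. We also do not know whether $\dim_{\mathbf I}(S\cup T)=\max\{\dim_{\mathbf I}S,\dim_{\mathbf I}T\}$ for all closed $S$ and $T$. Fact 2.4 and Theorem 6.1 give this in dimension zero.

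## References

[1] D. Angluin, W. I. Gasarch, and C. H. Smith. Training sequences. *Theoretical Computer Science*, 66(3):255–272, 1989.

[2] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, Latvian State University, 210:82–88, 1974.

[3] R. Beigel, W. I. Gasarch, J. Gill, and J. C. Owings. Terse, superterse, and verbose sets. *Information and Computation*, 103(1):68–85, 1993.

[4] J. Case, S. Jain, M. Ott, A. Sharma, and F. Stephan. Robust learning aided by context. In *Proceedings of the Eleventh Annual Conference on Computational Learning Theory*. ACM Press, 1998.

[5] J. Case, S. Jain, F. Stephan, and R. Wiehagen. Robust learning – rich and poor. *Journal of Computer and System Sciences*, 69(2):123–165, 2004.

[6] K. de Leeuw, E. F. Moore, C. E. Shannon, and N. Shapiro. Computability by probabilistic machines. In *Automata Studies*, pages 183–212. Princeton University Press, 1956.

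[7] R. V. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

[8] M. Fulk. Robust separations in inductive inference. *Journal of Symbolic Logic*, 76(2):368–376, 2011. Preliminary version in FOCS 1990.

[9] S. Jain. Robust behaviorally correct learning. *Information and Computation*, 153(2):238–248, 1999.

[10] S. Jain, C. H. Smith, and R. Wiehagen. Robust learning is rich. *Journal of Computer and System Sciences*, 62(1):178–212, 2001.

[11] S. Jain and F. Stephan. A tour of robust learning. In *Computability and Models*. Springer, 2003.

[12] E. Kinber, C. H. Smith, M. Velauthapillai, and R. Wiehagen. On learning multiple concepts in parallel. In *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, pages 175–181. ACM Press, 1993.

[13] D. A. Martin and M. B. Pour-El. Axiomatizable theories with few axiomatizable extensions. *Journal of Symbolic Logic*, 35(2):205–209, 1970.

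[14] M. Ott and F. Stephan. Avoiding coding tricks by hyperrobust learning. *Theoretical Computer Science*, 284(1):161–180, 2002. Preliminary version in EuroCOLT 1999.

[15] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36(2):383–433, 1989.

[16] K. Podnieks. Comparing various concepts of function prediction, Part I. *Theory of Algorithms and Programs*, Latvian State University, 210:68–81, 1974.

[17] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29(4):1144–1165, 1982.
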